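# Failure of the infeasible primal-dual Newton method on strongly convex problems, and a sharp safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infeasible primal-dual Newton method with slack variables, a common primal-dual step length and an exact penalty line search, for a fixed barrier parameter. For every fraction to the boundary $\tau\in(0,1)$, we construct a strictly feasible problem with strongly convex $C^{1,1}$ data on which the method, with exact Hessians and a suitable starting point, converges to an infeasible point. For $\tau$ close to one, this already happens when the norm is minimized over the intersection of a ball and a polyhedron. The remedy is to limit the growth of the slacks and multipliers in one step, and we determine the critical growth factor. Above it, the $C^{1,1}$ counterexamples persist. Below it, the penalty parameter stays bounded and the iterates converge from any starting point. This holds for strictly feasible problems with a bounded feasible set, a strongly convex $C^{1,1}$ objective, and constraints that are convex quadratic or strongly convex $C^{1,1}$, when the matrices used are uniformly comparable to the Hessian of the Lagrangian. The largest factor that works for every $\tau$ is two.

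**Key words.** Convex programming, exact penalty, fraction to the boundary, global convergence, interior point method, line search, primal-dual method.

**AMS subject classification.** 65K05, 90C25, 90C30, 90C51.

## 1 Introduction

Our subject is the program

$$\begin{cases}\min f(x),\\ c(x)\le 0,\end{cases}\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and the $m$ components of $c$ are convex and differentiable. The usual way of starting an interior point method outside the feasible set is to add slack variables $w$ and, for a barrier parameter $\mu>0$, to apply Newton's method to

$$\nabla f(x)+\nabla c(x)\lambda=0,\qquad c(x)+w=0,\qquad w_i\lambda_i=\mu\quad(1\le i\le m).\tag{1.2}$$

The step is shortened by a ratio test that keeps $(w,\lambda)$ positive, and then by a line search on

$$\phi_\nu(x,w):=f(x)-\mu\sum_{i=1}^m\log w_i+\nu\|c(x)+w\|.\tag{1.3}$$

The penalty parameter $\nu$ is raised to ensure descent; see [13, Chapter 19].

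The difficulty in analyzing such a method is to bound $\nu$. Armand, Gilbert and Jan-Jégou [4] had to assume this bound for a variant that uses shift variables. Armand [2] avoided the assumption by moving the penalization into the barrier problem. He prefers shifts to slacks because the equation $c(x)+w=0$ destroys convexity. This raises two questions. Does the plain method with slacks need any modification on a well posed convex problem? If it does, how small can the modification be?

We answer both questions by means of the two-sided ratio test

$$1-\tau\ \le\ \frac{(w_+)_i}{w_i},\ \frac{(\lambda_+)_i}{\lambda_i}\ \le\ 1+\kappa\qquad(1\le i\le m),\tag{1.4}$$

where $\tau\in(0,1)$, $\kappa\in(0,\infty]$, and the subscript $+$ marks the new iterate. The case $\kappa=\infty$ is the standard fraction to the boundary rule. An explicit inequality, given in Section 3, defines a finite critical value $\kappa^*(\tau)$ with the following properties.

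- If $\kappa<\kappa^*(\tau)$, then $\nu$ is eventually constant and the iterates converge to the solution of (1.2) from any starting point (Theorem 3.5). We assume a bounded and strictly feasible constraint set, two-sided curvature bounds with a strongly convex objective, and matrices comparable to the Hessian of the Lagrangian. No boundedness of the iterates is assumed.
- If $\kappa>\kappa^*(\tau)$, the method can converge to an infeasible point under the same assumptions, with exact Hessians and strongly convex $C^{1,1}$ data (Theorem 4.3). In particular, no value of $\tau$ makes the standard rule reliable.

For the standard rule and $\tau$ close to one, the failure also occurs with quadratic data. The example minimizes $\|x\|^2/2$ over the intersection of a ball and twenty half-spaces of $\mathbb R^{19}$ (Theorem 4.4). On the other hand, forbidding slacks and multipliers to more than double is enough for every $\tau$. For $\tau=0.995$ they may be allowed to triple, but not to quadruple.

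The closest earlier work is the example of Wächter and Biegler [18], whose mechanism is studied further in [6, 16]. It uses a nonconvex constraint function, whose linearization becomes incompatible with positive slacks. This cannot happen here, because a strictly feasible point of a convex problem strictly satisfies every linearization of the constraints. To our knowledge, no convex counterexample has been published for the common step method considered here. Failures on convex problems are known for other directions, namely affine scaling [10, 11] and a Mehrotra-type corrector [7]. Existing convergence proofs rely on additional devices: a primal-dual merit function [1], centrality conditions [8, 9], trust regions [5], or a penalized reformulation [2, 17]. The test (1.4) changes neither the direction nor the merit function.

Several of our tools are borrowed. Logarithms of the complementarity products are used in potential reduction methods and in the merit function of [3]. Dividing a merit function by its penalty parameter is a device found in [5]. Prescribing a self-similar orbit and fitting a problem to it is the approach of Powell [14], and a self-similar orbit also underlies the example of Mascarenhas [10].

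Section 2 fixes the notation and the assumptions. Section 3 states the algorithm and proves its convergence below the threshold. Section 4 contains the counterexamples. The elementary inequalities and two longer constructions are deferred to the appendices.

## 2 Notation and assumptions

Inequalities between vectors hold componentwise, $\|\cdot\|$ is the Euclidean norm, and $e$ is the vector of ones. We put $W=\operatorname{diag}(w)$ and $\Lambda=\operatorname{diag}(\lambda)$. The columns of $\nabla c$ are the gradients of the constraints, and $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$ is the Lagrangian. For a sequence $\{u_k\}$ we write $\Delta u_k=u_{k+1}-u_k$. The letter $C$ denotes positive constants that do not depend on the iteration index.

**Assumption 2.1** Put $c_0=f$. There are a number $L\ge1$ and symmetric matrices $Q_0\succ0$ and $Q_1,\dots,Q_m\succeq0$ such that the functions $c_i(x)-\frac12x^\top Q_ix$ and $\frac L2x^\top Q_ix-c_i(x)$ are convex for $0\le i\le m$.

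This holds if $f$ is strongly convex and $C^{1,1}$, and each constraint is affine, convex quadratic, or strongly convex and $C^{1,1}$. Put $Q(\lambda)=Q_0+\sum_{i\ge1}\lambda_iQ_i$. For $\lambda\ge0$, the Hessian $M=\nabla^2_{xx}\ell(x,\lambda)$ satisfies, wherever it exists,

$$Q(\lambda)\preceq M\preceq L\,Q(\lambda).\tag{2.1}$$

Moreover, $\nabla_x\ell(\cdot,\lambda)$ is $L$-Lipschitz for the norm defined by $Q(\lambda)$ and its dual norm [12, Theorem 2.1.5]. Hence

$$\|\nabla_x\ell(x+u,\lambda)-\nabla_x\ell(x,\lambda)\|^2\le L^2\,\|Q(\lambda)\|\;u^\top Q(\lambda)u.\tag{2.2}$$

**Assumption 2.2** The feasible set of (1.1) is bounded and contains a point $\bar x$ with $c(\bar x)<0$.

Under this assumption, every set $\{x:c(x)\le\beta e\}$ is bounded [15, Corollary 8.7.1].

Replace each $c_i(x)$, $0\le i\le m$, by $c_i(\sqrt\mu\,x)/\mu$, and the iterate $(x,w)$ by $(x/\sqrt\mu,w/\mu)$. This leaves the Hessians, multipliers, step lengths and penalty parameters of the algorithm below unchanged. **We therefore take $\mu=1$.** All the results hold for any fixed $\mu>0$.

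## 3 Solving the barrier problem

We first describe the algorithm and the threshold, then derive two estimates valid at every iteration, and finally prove convergence.

Let $z=(x,w,\lambda)$ with $(w,\lambda)>0$, and put $\rho=c(x)+w$. Given a symmetric positive definite matrix $M$, the direction $d=(d^x,d^w,d^\lambda)$ solves

$$\begin{cases}Md^x+\nabla c\,d^\lambda=-\nabla_x\ell,\\ \nabla c^\top d^x+d^w=-\rho,\\ \Lambda d^w+Wd^\lambda=e-W\lambda.\end{cases}\tag{3.1}$$

The system is nonsingular, since eliminating $d^w$ and $d^\lambda$ leaves the matrix $M+\nabla c\,W^{-1}\Lambda\nabla c^\top$. The derivative of $\phi_\nu$ along $d$ is

$$\phi_\nu'=\phi_0'-\nu\|\rho\|,\qquad\text{where}\quad\phi_0'=\nabla f^\top d^x-e^\top W^{-1}d^w.$$

Multiplying the first equation of (3.1) by $d^x$ and using the other two, we obtain

$$(\lambda+d^\lambda)^\top\rho=\phi_0'+(d^x)^\top Md^x+(d^w)^\top W^{-1}\Lambda d^w.\tag{3.2}$$

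The constants $\omega\in(0,\frac12)$ and $\underline\nu>0$ are fixed throughout the paper. An iteration starts from $z$, $M$ and a penalty parameter $\nu\ge0$.

**Algorithm $\mathrm A_{\tau,\kappa}$** for solving (1.2) (one iteration).

1. Solve (3.1).
2. If $\nu<\|\lambda+d^\lambda\|+\underline\nu$, replace $\nu$ by $\max(1.1\nu,\ \|\lambda+d^\lambda\|+\underline\nu)$.
3. Find the largest $\bar\alpha\in(0,1]$ for which $z+\bar\alpha d$ satisfies (1.4).
4. Take for $\alpha$ the first of $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ such that
$$\phi_\nu(x+\alpha d^x,w+\alpha d^w)\le\phi_\nu(x,w)+\omega\alpha\phi_\nu'.\tag{3.3}$$
5. Set $z_+=z+\alpha d$ and choose the next matrix.

By (3.2) and Step 2,

$$\phi_\nu'\le-(d^x)^\top Md^x-(d^w)^\top W^{-1}\Lambda d^w-\underline\nu\|\rho\|.\tag{3.4}$$

Thus either $\phi_\nu'<0$ or $(d^x,d^w)=0$, and Step 4 terminates in both cases. We denote by $\nu_k$ the value used in Step 4 of iteration $k\ge0$.

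Define the products $v_i=w_i\lambda_i$ and the *ratios* $r_i=\alpha d^w_i/w_i$ and $t_i=\alpha d_i^\lambda/\lambda_i$. The ratios belong to $[-\tau,\kappa]$, and

$$r_i+t_i+\alpha=\alpha/v_i,\qquad (v_+)_i=v_i(1+r_i)(1+t_i).\tag{3.5}$$

Put

$$g(r,t)=\log\big((1+r)(1+t)\big),\qquad h(r,t)=\frac{rt}{r+t},$$

and let $\Omega$ be the set of real pairs $(r,t)\in[-\tau,\kappa]^2$ with $r+t>0$. Define

$$\theta_+=\sup_{\Omega\cap\{g>0\}}\frac hg,\qquad\theta_-=\inf_{\Omega\cap\{g<0\}}\frac hg.\tag{3.6}$$

We call $(\tau,\kappa)$ **safe** if $\theta_+<\theta_-$, and **unsafe** if $\theta_+>\theta_-$.

**Proposition 3.1** *One has $\theta_+=\kappa/(4\log(1+\kappa))$, with $\theta_+=\infty$ for $\kappa=\infty$. Furthermore:*

*(i) For each $\tau$ there is a finite $\kappa^*(\tau)$ such that $(\tau,\kappa)$ is safe for $\kappa<\kappa^*(\tau)$ and unsafe for $\kappa>\kappa^*(\tau)$.*

*(ii) If $\kappa\le1$, the pair is safe for every $\tau$. If $\kappa>1$, it is unsafe for all $\tau$ close enough to $1$.*

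*(iii) The pair $(0.995,2)$ is safe and the pair $(0.995,3)$ is unsafe.*

**Lemma 3.2** *Let $\theta_+<\theta<\theta_-$. There are $\eta,C>0$ such that, whenever $(r,t)\in[-\tau,\kappa]^2$, $\alpha\in[0,1]$ and $s:=r+t+\alpha>0$,*

$$\frac{r^2}s-r+\theta g(r,t)\ge\eta s-C\alpha.$$

Both statements are proved in Appendix A. From now on, $R=\|\nabla_x\ell(x,\lambda)\|$.

**Lemma 3.3** *Suppose that Assumptions 2.1 and 2.2 hold and that $\kappa<\infty$. Then $\{x_k\}$, $\{w_k\}$ and $\{v_k\}$ are bounded, and*

$$\sum_k\alpha_k\|\rho_k\|<\infty,\qquad\|\lambda_k\|\le C(1+R_k).\tag{3.7}$$

**Proof.** By convexity, $w_i=\rho_i-c_i(x)\le\|\rho\|+C(1+\|x\|)$ for all $(x,w)$. Since $f$ is strongly convex, the function $(1-\omega)\phi_0+\frac12\underline\nu\|\rho\|$ is bounded below. Let $\chi\ge0$ be this function minus its infimum.

The convexity of $\phi_0$ gives $\alpha\phi_0'\le\phi_0(x_+,w_+)-\phi_0(x,w)$. With $\nu_k'=\nu_k-\underline\nu/2>0$, condition (3.3) therefore implies

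$$\Delta\chi_k+\nu_k'\big(\|\rho_{k+1}\|-\|\rho_k\|\big)\le-\omega\alpha_k\nu_k\|\rho_k\|.$$

Since $\{\nu_k'\}$ is nondecreasing,

$$\frac{\chi_{k+1}}{\nu_{k+1}'}+\|\rho_{k+1}\|\le\frac{\chi_k}{\nu_k'}+\|\rho_k\|-\omega\alpha_k\|\rho_k\|.$$

Hence $\{\rho_k\}$ is bounded and the series in (3.7) converges. From $c(x_k)\le\rho_k$ we deduce that $\{x_k\}$ is bounded, and then so is $\{w_k\}$.

By (3.5), $(v_+)_i=(1-\alpha)v_i+\alpha+v_ir_it_i$. If $r_i$ and $t_i$ are both positive, then $v_ir_i\le\alpha$ and $t_i\le\kappa$. If both are negative, then $|r_i|+|t_i|\le\alpha$, so that $r_it_i\le\alpha/4$. In all cases

$$(v_+)_i\le(1-\tfrac34\alpha)v_i+(1+\kappa)\alpha,$$

which bounds $\{v_k\}$.

The convexity of $c$ gives

$$\rho_+\ge(1-\alpha)\rho.\tag{3.8}$$

Thus $\rho_k\ge\beta_k\rho_0$ with $\beta_k=\prod_{j<k}(1-\alpha_j)\in[0,1]$. Choose $\varepsilon>0$ such that $w_0\ge\varepsilon e$ and $c(\bar x)\le-\varepsilon e$. The point $\bar x_k=(1-\beta_k)\bar x+\beta_kx_0$ satisfies $c(\bar x_k)\le\rho_k-\varepsilon e$. Consequently

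$$\varepsilon\,e^\top\lambda_k\le\lambda_k^\top\big(w_k+c(x_k)-c(\bar x_k)\big)\le e^\top v_k+(\nabla c(x_k)\lambda_k)^\top(x_k-\bar x_k)\le C(1+R_k).\qquad\square$$

For a safe pair, fix $\theta\in(\theta_+,\theta_-)$ and an upper bound $\bar v$ on the products. Define

$$G=\theta\sum_{i=1}^m\log\frac{\bar v}{v_i}\ge0,\qquad P=\lambda^\top\rho,\qquad D=\alpha(d^x)^\top Md^x,\qquad N=1+R+G.$$

The next lemma shows that $D$, the only source of growth of $R$, is paid for by a decrease of $G-P$.

**Lemma 3.4** *Suppose that Assumptions 2.1 and 2.2 hold, that $(\tau,\kappa)$ is safe, and that (2.1) holds at every iteration. There are $\eta,C>0$ such that, at every iteration,*

$$R_+\le(1-\alpha)R+C\big(\alpha(1+R)D\big)^{1/2},\tag{3.9}$$

$$G_+-P_+\le G-P-\tfrac12D-\eta\alpha G+C\alpha(1+\|\rho\|N).\tag{3.10}$$

**Proof.** The first equation of (3.1) gives

$$\nabla_x\ell(x_+,\lambda_+)=(1-\alpha)\nabla_x\ell(x,\lambda)-\alpha Md^x+\big[\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+)\big].$$

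We have $Q(\lambda_+)\preceq(1+\kappa)M$, and $\|M\|\le C(1+R)$ by (3.7). In view of (2.2), each of the last two terms has squared norm at most $C(1+R)\alpha D$. This proves (3.9).

By (3.8),

$$P_+\ge(1-\alpha)\lambda_+^\top\rho=P+\alpha(\lambda+d^\lambda)^\top\rho-\alpha(\lambda+\lambda_+)^\top\rho.$$

Put $s_i=\alpha/v_i$. Using (3.2), (3.7) and $\lambda_+\le(1+\kappa)\lambda$, we get

$$P_+-P\ge D+\alpha\nabla f^\top d^x+\sum_i\Big(\frac{r_i^2}{s_i}-r_i\Big)-C\alpha\|\rho\|N.$$

Since $M\succeq Q_0\succ0$ and $\{x_k\}$ is bounded, $\alpha\nabla f^\top d^x\ge-D/2-C\alpha$. Also $G-G_+=\theta\sum_ig(r_i,t_i)$. Add these relations and apply Lemma 3.2, as (3.5) allows. Then (3.10) follows from $\alpha G\le\theta\bar v\sum_is_i$. $\square$

**Theorem 3.5** *Suppose that Assumptions 2.1 and 2.2 hold and that $(\tau,\kappa)$ is safe. Let Algorithm $\mathrm A_{\tau,\kappa}$ start from any $z_0$ with $(w_0,\lambda_0)>0$ and use matrices satisfying (2.1), for instance exact Hessians. Then $\{\nu_k\}$ is eventually constant, $\inf_k\alpha_k>0$, and $\{z_k\}$ converges to the unique solution of (1.2) with $(w,\lambda)>0$. Moreover, $\bar\alpha_k=1$ for all large $k$.*

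**Proof.** The main point is to bound $\{N_k\}$. By (3.7), $|P|\le C\|\rho\|(1+R)$. For $K>0$ consider

$$V^K=1+R+K(G-P).$$

First take $K\le\frac12$ so small that $K|P_k|\le(1+R_k)/2$ for all $k$. Then $KN\le V^K\le2N$. The last term of (3.9) is at most $KD/2+C\alpha(1+R)$. Adding $K$ times (3.10) gives $V^K_+\le(1+C\alpha)V^K$. Therefore

$$N_k\le CN_j\qquad\text{whenever }j\le k\text{ and }\sum_{j\le i<k}\alpha_i\le2.\tag{3.11}$$

Next take $K\ge1$ so large that the last term of (3.9) is at most $\alpha(1+R)/2+KD/2$, and write $V=V^K$. Adding $K$ times (3.10) now gives, for some $\eta'\in(0,1)$,

$$V_+\le(1-\eta'\alpha)V+C\alpha+C\alpha\|\rho\|N,\qquad N\le V+C\|\rho\|N.\tag{3.12}$$

Let $\delta>0$, and choose $k_0$ such that $\sum_{k\ge k_0}\alpha_k\|\rho_k\|\le\delta$. Fix $k_1\ge k_0$ and let $\bar N$ be the maximum of $N_k$ over $k_0\le k\le k_1$. On this range, induction in (3.12) gives

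$$V_k\le\max(V_{k_0},C/\eta')+C\delta\bar N.$$

Call an index $j$ of the range *good* if $j=k_0$ or $\|\rho_j\|\le\delta$. For a good index, $N_j\le C_0+C\delta\bar N$, where $C_0$ is independent of $k_1$, and $C$ is independent of both $k_1$ and $\delta$.

Given $k$ in the range, let $j\le k$ be the last good index. Then $\|\rho_i\|>\delta$ for $j<i\le k$, so that $\sum_{j<i\le k}\alpha_i\le1$ and (3.11) applies. It follows that $\bar N\le CC_0+C\delta\bar N$. Choosing $\delta$ with $C\delta\le\frac12$ shows that $\{N_k\}$ is bounded.

Thus $\{\lambda_k\}$ is bounded and the products are bounded away from zero. Hence $w_k$ and $\lambda_k$ are bounded away from zero. The matrices of (3.1) stay in a compact set of nonsingular matrices, so $\{d_k\}$ is bounded. Step 2 therefore changes $\nu$ finitely often, and $\inf_k\bar\alpha_k>0$.

For $\alpha\le\bar\alpha$, the change in $\phi_\nu$ is at most $\alpha\phi_\nu'+C\alpha^2(\|d^x\|^2+\|d^w\|^2)$. With (3.4), this gives $\inf_k\alpha_k>0$. Summing (3.3) and using (3.4) again, we find that $d_k^x$, $d_k^w$ and $\rho_k$ tend to zero.

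By (3.1), $\lambda_k+d_k^\lambda-W_k^{-1}e\to0$. Every limit point of $\{(x_k,w_k)\}$ then satisfies $w=-c(x)>0$ and $\nabla f+\nabla c\,W^{-1}e=0$. So $x_k$ tends to the unique minimizer $\hat x$ of the strongly convex function $f-\sum_i\log(-c_i)$, and $w_k\to\hat w:=-c(\hat x)$. Finally, the relation

$$\lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_k(\lambda_k+d_k^\lambda)$$

shows that $\lambda_k\to\hat W^{-1}e$. Hence $d_k\to0$, and $\bar\alpha_k=1$ for large $k$. $\square$

## 4 Convergence to an infeasible point

We say that a run of the algorithm **jams** if all of the following hold:

- $x_k\to x_*$ with $c(x_*)>0$, and $w_k\to0$;
- the first trial step is always accepted, $\sum_k\alpha_k<\infty$, and $\nu_k\to\infty$;
- the multipliers and the eigenvalues of $M_k$ stay in a compact subset of $(0,\infty)$.

On a strictly feasible convex problem, the direction $\bar x-x_*$ decreases every constraint at $x_*$. Such a limit is therefore not stationary for the constraint violation either.

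Our runs follow self-similar solutions of the equations obtained from (3.1) in the limit of small step lengths. Fix an integer $p\ge2$, a number $\gamma\in(0,1]$, and positive numbers $\alpha_k$, $k\in\mathbb Z$, with $\alpha_{k+p}=\gamma\alpha_k$. A *track* is a pair of positive scalar sequences such that

$$\lambda_k\Delta w_k+w_k\Delta\lambda_k=\alpha_k,\qquad\lambda_{k+p}=\lambda_k,\qquad w_{k+p}=\gamma w_k.\tag{4.1}$$

Its ratios are $r_k=\Delta w_k/w_k$ and $t_k=\Delta\lambda_k/\lambda_k$. Its *profile* is $(\lambda_0,\dots,\lambda_{p-1})$.

**Definition 4.1** Let $\gamma<1$. A *model* consists of $m$ tracks, gathered in vectors $\lambda_k,w_k\in\mathbb R^m$, vectors $y_k\in\mathbb R^l$ with $y_{k+p}=\sqrt\gamma\,y_k$, symmetric matrices $B_i\succeq0$ and $H_k=H_{k+p}\succ0$ of order $l$, and a vector $b\in\mathbb R^m$. With $\mathcal N=\operatorname{span}\{\Delta\lambda_k\}$, we require for every $k$:

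- (M1) exactly one of the $2m$ ratios of step $k$ lies outside $(-\tau,\kappa)$; it is a multiplier ratio, equal to $-\tau$ or $\kappa$;
- (M2) $\mathcal N^\perp$ contains a vector $a>0$;
- (M3) $H_k\Delta y_k+\sum_i\Delta\lambda_{k,i}B_iy_k=0$;
- (M4) $\Delta w_k+(y_k^\top B_i\Delta y_k)_{i=1}^m+\alpha_kb\in\mathcal N^\perp$.

Condition (M2) says that a positive combination of the profiles is constant. It holds if $p$ of the profiles form a basis of $\mathbb R^p$ in which $e$ has positive coordinates, since the other profiles can be given small weights. Note also that $b$ may be replaced by $b+Ka$ for any $K$.

Let $A$ be a matrix whose columns form a basis of $\mathcal N^\perp$. We associate with a model the following problem in the variable $x=(\xi,y)$:

$$f(x)=\tfrac12\|x\|^2,\qquad c_i(x)=b_i+(A\xi)_i+\tfrac12y^\top B_iy+\tfrac12\varepsilon_i\|\xi\|^2,\tag{4.2}$$

where $\varepsilon_i=0$ if $B_i=0$, and $\varepsilon_i=1$ otherwise.

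**Proposition 4.2** *For any model, $b$ and $A$ can be chosen so that (4.2) is strictly feasible and the following holds. For every small $\delta>0$, Algorithm $\mathrm A_{\tau,\kappa}$ with $M_k=\operatorname{diag}(I,H_k)$ has a run that jams at the origin. The $y$-part of its $k$th iterate is $\delta\big(y_k+O(\delta)\gamma^{k/(2p)}\big)$.*

*If $H_k=I+\sum_i\lambda_{k,i}B_i$, the same holds with exact Hessians. If in addition $l=1$ and $\Delta y_k\ne0$ for all $k$, it holds with BFGS matrices and a suitable $M_0$.*

Here the BFGS update uses the pair $x_+-x$ and $\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+)$, as in [2]. See Appendix B.1 for the proof.

**Theorem 4.3** *Let $(\tau,\kappa)$ be unsafe; this includes $\kappa=\infty$ with any $\tau\in(0,1)$. Then Algorithm $\mathrm A_{\tau,\kappa}$ has a jamming run in each of the following settings.*

*(i) On some problem whose functions are strongly convex quadratics, with a periodic sequence of matrices.*

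*(ii) On some problem whose functions are strongly convex, $C^{1,1}$, and $C^\infty$ outside the limit point, with exact Hessians.*

*In both settings Assumptions 2.1 and 2.2 hold, and the matrices satisfy (2.1).*

**Proof.** *A track with positive sum of $h$.* Since $\theta_+>\theta_-$, there are interior points $(r',t')$ and $(r'',t'')$ of $\Omega$ at which

$$g'>0>g''\qquad\text{and}\qquad h'/g'>h''/g''.$$

After a small perturbation, $n'g'+n''g''=0$ for some positive integers $n'$ and $n''$. Then $n'h'+n''h''>0$.

Form a list with $n'$ copies of each of $(r',t')$ and $(t',r')$, and $n''$ copies of each of $(r'',t'')$ and $(t'',r'')$. Repeat it periodically. Starting from $w_0=\lambda_0=1$, use its entries as the ratios $(r_k,t_k)$. Both sequences are periodic, because the products of the numbers $1+r_k$ and of the numbers $1+t_k$ over the list are equal to one. With $\alpha_k:=w_k\lambda_k(r_k+t_k)$, they form a track for $\gamma=1$, and

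$$\sum_{k=0}^{p-1}\frac{\Delta\lambda_k\Delta w_k}{\alpha_k}=\sum_{k=0}^{p-1}h(r_k,t_k)>0.\tag{4.3}$$

Here $p$ is any multiple of the length of the list. The numbers $\alpha_k$ stay in a compact subset of $(0,\infty)$ that does not depend on $p$.

*Tracks that determine the step.* Put $t^*=-\tau$ if $\kappa>\tau$, and $t^*=\kappa$ otherwise. Take a periodic multiplier sequence having one ratio per period equal to $t^*$, and all the others equal to

$$(1+t^*)^{-1/(p-1)}-1=O(1/p).$$

Consider its $p$ cyclic shifts. For each of them, (4.1) reads

$$v_{k+1}=(1-t_k^2)v_k+\alpha_k(1+t_k),\qquad v_k=w_k\lambda_k.$$

The product of the numbers $1-t_k^2$ over a period is less than one, and is bounded away from zero as $p\to\infty$. There is therefore a unique periodic solution, and it satisfies $v_k\ge p/C$. Thus $r_k=-t_k+\alpha_k/v_k$ with $0<\alpha_k/v_k=O(1/p)$. We fix $p$ so large that all ratios other than the prescribed one lie in $(-\tau,\kappa)$.

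These $p$ profiles are the cyclic shifts of a nonconstant positive geometric progression. No discrete Fourier coefficient of such a progression vanishes. They thus form a basis of $\mathbb R^p$, and their sum is constant.

*Passing to $\gamma<1$.* In the first track replace $w_p$ by $\gamma w_0$, redefine $\alpha_{p-1}$ by (4.1), and extend both sequences by scaling. The other $p$ tracks keep their profiles, and their slacks depend continuously on $\gamma$. All the strict inequalities persist for $\gamma<1$ close to one.

Take these $p$ tracks and enough copies of the first one to have, by (4.3),

$$J:=\sum_{k=0}^{p-1}\frac{\Delta\lambda_k^\top\Delta w_k}{\alpha_k}>0.$$

Conditions (M1) and (M2) hold.

*Completing the model.* Since the profiles span $\mathbb R^p$, the numbers $b^\top\Delta\lambda_k$, $0\le k<p$, can be given any values with zero sum. Choose $b$ so that the vectors $u_k:=\Delta w_k+\alpha_kb$ satisfy

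$$u_k^\top\Delta\lambda_k=\alpha_kJ/p>0.$$

By adding a multiple of $a$ to $b$, we may also assume $u_k>0$.

Let $y_0,\dots,y_{p-1}$ be the canonical basis of $\mathbb R^p$, and let $B_i=\operatorname{diag}(u_{0,i},\dots,u_{p-1,i})$. Then $y_k^\top B_i\Delta y_k=-u_{k,i}$, which gives (M4). For $0\le k<p$, condition (M3) becomes

$$H_k\Delta y_k=-(u_k^\top\Delta\lambda_k)\,y_k.$$

The right side has a positive scalar product with $\Delta y_k$, since $y_k^\top\Delta y_k=-1$. A positive definite solution $H_k$ therefore exists. Proposition 4.2 now gives (i).

*Making the Hessians exact.* For small $\delta$, the iterates $x_k$ of this run are nonzero and distinct, and they tend to zero. Surround them by disjoint balls with radii $\varrho_k\le\|x_k\|/2$. Put $S_k=M_k/(1+e^\top\lambda_k)$, where $\lambda_k$ now denotes the multipliers of the run.

Let $\psi(u)=\psi_0(\eta\log\|u\|)$ and $\psi(0)=1$, where $\psi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-1]$ and vanishes on $[0,\infty)$. Then $\|u\|\|\nabla\psi(u)\|+\|u\|^2\|\nabla^2\psi(u)\|=O(\eta)$. Replace each quadratic $F\in\{f,c_1,\dots,c_m\}$ by

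$$F(x)+\frac12\sum_k\psi\Big(\frac{x-x_k}{\varrho_k}\Big)(x-x_k)^\top(S_k-\nabla^2F)(x-x_k).$$

On the $k$th ball, the new Hessian differs by $O(\eta)$ from a convex combination of $\nabla^2F$ and $S_k$. For small $\eta$, it is thus bounded and uniformly positive definite outside the origin. The added term is $O(\|x\|^2)$ and its gradient is $O(\|x\|)$. So the new function is strongly convex and $C^{1,1}$.

Values and gradients at the iterates are unchanged, and the Hessian of the Lagrangian at iteration $k$ is now $M_k$. Since no other point is evaluated, the run is unchanged. For small $\delta$, the balls miss a strictly feasible point. This gives (ii).

In both settings the constraints are strongly convex and the multipliers are bounded. The last assertion follows by taking every $Q_i$ to be a small multiple of $I$, and $L$ large. $\square$

In (ii), the Hessians are discontinuous at the limit point. The next result shows that the failure of the standard rule does not require this irregularity.

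**Theorem 4.4** *There is $\tau_0<1$ with the following property. For every $\tau\in(\tau_0,1)$, there is a strictly feasible problem in $\mathbb R^{19}$ of the form*

$$\begin{cases}\min\ \frac12\|x\|^2,\\ \frac12\|x\|^2+a_1^\top x+b_1\le0,\\ a_i^\top x+b_i\le0\quad(2\le i\le21),\end{cases}$$

*on which Algorithm $\mathrm A_{\tau,\infty}$ with exact Hessians has a jamming run. It also has one with BFGS matrices and a suitable initial matrix.*

The construction occupies Appendix B.2. By Theorem 3.5, Algorithm $\mathrm A_{\tau,1}$ with exact Hessians converges on the same problem from every starting point.

## 5 Concluding remarks

Strong convexity and strict feasibility do not bound the penalty parameter of the slack-based line search method. Some modification is needed. The penalty barrier method of [2] provides one, and its convergence theorem covers all our examples. Theorems 3.5 and 4.3 show that an upper bound in the ratio test is another. For the class of problems and matrices considered, they determine the admissible bounds, except in the case $\theta_+=\theta_-$.

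The results have the following limits. The failing starting points are specially chosen, and we do not claim that they fill an open set. The number $\tau_0$ is not computed, and we do not know whether quadratic data with exact Hessians can cause a failure for every $\tau$. Theorem 3.5 covers quasi-Newton matrices only when they satisfy (2.1). Finally, we have not analyzed the shift variable algorithm of [4], nor methods with separate step lengths, multiplier resets or a restoration phase.

## A Ratio test properties

### A.1 The threshold

**Proof of Proposition 3.1.** If $rt\le0$, then $h\le0$. If $r,t\in(0,\kappa]$ with $\kappa<\infty$, then $h\le(r+t)/4$, and $g\ge(r+t)\log(1+\kappa)/\kappa$ by concavity. Both are equalities at $(\kappa,\kappa)$. This gives the formula for $\theta_+$, and the case $\kappa=\infty$ follows. In particular $\theta_+>\frac14$.

If $g<0$ on $\Omega$, then $rt<0$. By symmetry we may write $r=-u$, with $0<u\le\tau$ and $u<t\le\kappa$. Putting $q=(1-u)(1+t)<1$, we have

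$$\frac hg=\frac{ut}{(t-u)\log(1/q)}.\tag{A.1}$$

Such points exist for every $(\tau,\kappa)$, so $\theta_-$ is finite.

If $\kappa\le1$, then $t-u\le1-u\le q$. Hence $(t-u)\log(1/q)\le1-q\le ut$, and $\theta_-\ge1>\theta_+$. If $\kappa>1$, fix a real $t\in(1,\kappa]$ and let $u=\tau\to1$. Then (A.1) tends to zero. This proves (ii).

As a function of $\kappa$, the number $\theta_+$ increases strictly to infinity, while $\theta_-$ is nonincreasing. So (i) holds with $\kappa^*(\tau)$ the supremum of the safe values.

Let $\tau=0.995$. For $\kappa=3$ we have $\theta_+>0.54$, while (A.1) is below $0.39$ at $(u,t)=(0.995,3)$.

For $\kappa=2$ we have $\theta_+<\theta:=0.456$. It suffices to prove that

$$F(u,t):=\frac{ut}{t-u}+\theta\log q\ge0\qquad\text{when }q\le1.$$

In this region $t-u\le ut$, so that $\partial_tF\le-t^{-2}+\theta/(1+t)<0$. We may therefore increase $t$ until $q=1$ or $t=2$. In the first case $F=1$. In the second, $u\ge2/3$ and $F=2u/(2-u)+\theta\log(3-3u)$. On the intervals $[2/3,0.95]$, $[0.95,0.99]$ and $[0.99,0.995]$, the first term is at least $1$, $1.8$ and $1.96$ respectively. The second is at least $-0.87$, $-1.6$ and $-1.92$. This proves (iii). $\square$

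### A.2 The one-step inequality

**Proof of Lemma 3.2.** Denote the left side by $\Psi$. There is $K>0$ such that $\log(1+u)\ge u-Ku^2$ on $[-\tau,\kappa]$. Since $t=s-r-\alpha$,

$$g\ge s-4K(r^2+s^2)-(1+3K)\alpha.$$

Since $\theta>\frac14$, there is $\eta_0>0$ such that $r^2-rs+\theta s^2\ge\eta_0(r^2+s^2)$. Thus

$$\Psi\ge\Big(\frac{\eta_0}s-4\theta K\Big)(r^2+s^2)-C\alpha\ge\frac{\eta_0}2s-C\alpha\qquad\text{if }s\le s_0:=\frac{\eta_0}{8\theta K}.$$

The triples $(r,t,\alpha)$ with $s\ge s_0$ form a compact set on which $\Psi$ is continuous. Where $\alpha=0$, we have $\Psi=\theta g-h$. This is positive by (3.6) if $g\ne0$, and equal to $1$ if $g=0$. For large $C$, the function $\Psi+C\alpha$ therefore has a positive minimum on this set. Since $s$ is bounded, the result follows. $\square$

## B Construction of the jamming runs

### B.1 From a model to a run

We use a form of the Lyapunov–Perron construction of stable manifolds.

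**Lemma B.1** *Let $F(u,\delta)$ be a $C^1$ map from a neighborhood of the origin of $\mathbb R^N\times\mathbb R$ to $\mathbb R^N$, with $F(0,0)=0$. Let $0<\sigma<1$. For every small $\delta>0$ there is a sequence such that $u_{j+1}=F(u_j,\sigma^j\delta)$ for $j\ge0$ and $\sup_j\|u_j\|=O(\delta)$.*

**Proof.** Let $T=\partial_uF(0,0)$. Choose $\varrho\in(\sigma,1)$ that is not the modulus of an eigenvalue of $T$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors for the eigenvalues of modulus below and above $\varrho$. On sequences normed by $\sup_j\varrho^{-j}\|u_j\|$, the operator

$$(\mathcal Sv)_j=\sum_{0\le i<j}T^{j-1-i}\Pi_-v_i-\sum_{i\ge j}T^{j-1-i}\Pi_+v_i$$

is bounded, the negative powers being taken on the range of $\Pi_+$. The sequence $u=\mathcal Sv$ solves $u_{j+1}=Tu_j+v_j$.

On a small ball, and for small $\delta$, the map $u\mapsto\mathcal S\big(F(u_j,\sigma^j\delta)-Tu_j\big)_j$ has Lipschitz constant at most $\frac12$. It moves the origin by $O(\delta)$. Its fixed point is the required sequence. $\square$

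**Proof of Proposition 4.2.** We first fix any admissible $b$ and $A$, and study the iteration with $\alpha=\bar\alpha$. By (M4), there are unique vectors $\Delta\xi_k$ such that

$$A\Delta\xi_k+(y_k^\top B_i\Delta y_k)_i+\Delta w_k=-\alpha_kb.$$

Put $\xi_k=-\sum_{j\ge k}\Delta\xi_j$, so that $\xi_{k+p}=\gamma\xi_k$.

Write an iterate, its direction and its step length as

$$z=(\delta^2\hat\xi,\ \delta\hat y,\ \delta^2\hat w,\ \lambda),\qquad d=(\hat d^\xi,\ \delta^{-1}\hat d^y,\ \hat d^w,\ \delta^{-2}\hat d^\lambda),\qquad\alpha=\delta^2\hat\alpha.$$

With $\hat z=(\hat\xi,\hat y,\hat w,\lambda)$, the update is $\hat z_+=\hat z+\hat\alpha\hat d$. In the first equation of (3.1), multiply the $\xi$-rows by $\delta^2$ and the $y$-rows by $\delta$. The coefficients of the resulting system are polynomials in $(\hat z,M,\delta)$. At $\delta=0$ the system is

$$\begin{cases}A^\top\hat d^\lambda=0,\\ M_{yy}\hat d^y+\sum_i\hat d_i^\lambda B_i\hat y=0,\\ A\hat d^\xi+(\hat y^\top B_i\hat d^y)_i+\hat d^w=-b,\\ \Lambda\hat d^w+\hat W\hat d^\lambda=e.\end{cases}\tag{B.1}$$

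A solution of the homogeneous system satisfies

$$(\hat d^y)^\top M_{yy}\hat d^y=(\hat d^\lambda)^\top\hat d^w=-(\hat d^\lambda)^\top\Lambda^{-1}\hat W\hat d^\lambda.$$

Since $M_{yy}\succ0$ and $A$ is injective, this solution is zero. Thus (B.1) is nonsingular.

At the model point $\hat z_k=(\xi_k,y_k,w_k,\lambda_k)$, with $M_{yy}=H_k$, the solution of (B.1) is $\Delta\hat z_k/\alpha_k$. By (M1), the ratio test gives $\hat\alpha=\alpha_k$, with exactly one active inequality. The bound $\alpha\le1$ is inactive for small $\delta$. One scaled iteration therefore extends to a smooth map of $(\hat z,\delta)$ near $(\hat z_k,0)$, which sends this point to $\hat z_{k+1}$. This covers both the periodic matrices and the exact Hessians.

For BFGS matrices, include $M$ among the variables. The update depends only on $M$, on $\lambda_+$, and on the direction of $x_+-x$, which is that of $(\delta\Delta\hat\xi,\Delta\hat y)$. Since $\Delta y_k\ne0$, the update is smooth at $\delta=0$. Since $l=1$, it sends $\operatorname{diag}(I,H_k)$ to $\operatorname{diag}(I,H_{k+1})$ there.

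Compose $p$ iterations, and then replace $\delta$ by $\sqrt\gamma\,\delta$. This divides $\hat\xi$ and $\hat w$ by $\gamma$, and $\hat y$ by $\sqrt\gamma$. For $\delta=0$, the resulting map fixes the initial point of the model. By Lemma B.1, there is an infinite sequence of iterates that stays within $O(\delta)$ of the model after this rescaling. Along it, $x_k$, $w_k$ and $\alpha_k$ tend to zero geometrically, $c(x_k)\to b$, and $\|d_k^\lambda\|\to\infty$. The multipliers and the matrices have the required bounds.

It remains to verify (3.3) and strict feasibility. Condition (3.3) can be written

$$\nu\big(\|\rho_+\|-(1-\omega\alpha)\|\rho\|\big)\le\phi_0(x,w)-\phi_0(x_+,w_+)+\omega\alpha\phi_0'.\tag{B.2}$$

The following estimates hold uniformly in $k$ as $\delta\to0$.

- The right side of (B.2) equals $\sum_i(\log(1+r_i)-\omega r_i)+o(1)$, so it is at least $-K_1$.
- The $i$th component of $\rho_+-(1-\alpha)\rho$ is $\frac12\Delta y^\top B_i\Delta y+o(\alpha)$, so the norm of this vector is at most $K_2\alpha$.
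- By Step 2 and (M1), $\alpha\nu\ge\|\alpha\lambda+\Delta\lambda\|\ge K_3>0$.
- One has $\|\rho\|\ge\|b\|-1$.

The positive constants $K_1,K_2,K_3$ depend on the tracks, the $y_k$ and the $B_i$, but not on $b$ or $A$. Only the admissible size of $\delta$ depends on $b$ and $A$.

Add to $b$ a multiple of $a$ so large that $b>0$ and

$$K_3\big((1-\omega)(\|b\|-1)-K_2\big)\ge K_1.$$

Then (B.2) holds for small $\delta$, whatever $A$ is. Finally, choose $K$ with $Ka\ge b+e$, and scale $A$ so that $A\bar\xi=-Ka$ has a solution with $\|\bar\xi\|\le1$. The point $(\bar\xi,0)$ is strictly feasible. $\square$

### B.2 A model with one curved constraint

**Proof of Theorem 4.4.** Take $p=4$ and $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(3,2,2,2)$. For $u\in\mathbb R^4$ put

$$\pi(u)=u-\tfrac19(e^\top u)\,(3,2,2,2)^\top.$$

Let $\mathcal X$ be the nine-dimensional space of $4\times4$ matrices with zero row and column sums. To a track we attach the matrix

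$$X=\Delta\lambda\;\pi(\Delta w)^\top\in\mathcal X,$$

where $\Delta\lambda$ and $\Delta w$ list the increments for $k=0,\dots,3$. If $\gamma=1$, then $\pi(\Delta w)=\Delta w$. Summing the identity $\Delta(w\lambda)_k=\alpha_k+\Delta\lambda_k\Delta w_k$ over a period then gives

$$\operatorname{tr}X=-9.\tag{B.3}$$

To obtain (M4), we shall make the matrices of the tracks cancel against a matrix produced by the curvature. Sixteen tracks will control the directions of trace zero, and the curvature will supply a positive trace. We use (4.1) in the form

$$\lambda_kw_{k+1}+w_k\lambda_{k+1}-2\lambda_kw_k=\alpha_k.\tag{B.4}$$

*Step 1: sixteen matrices of trace zero.* For $t=\pm\frac1{10}$, consider the periodic sequences

$$\lambda=(1,\ 1+t,\ 2+2t,\ 0),\qquad w=(1,\ 1-t,\ 0,\ 0).\tag{B.5}$$

Let $E_1,\dots,E_{16}$ be the matrices $\Delta\lambda\,\Delta w^\top$ of their four simultaneous cyclic shifts, together with the transposes of these matrices. We claim that they span the trace zero subspace of $\mathcal X$, and that a combination of them with positive coefficients vanishes.

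For a periodic sequence put $\hat u=\sum_{k=0}^3\mathrm i^ku_k$ and $\check u=\sum_{k=0}^3(-1)^ku_k$, where $\mathrm i^2=-1$. The map

$$\Delta\lambda\,\Delta w^\top\mapsto\big(\hat\lambda\overline{\hat w},\ \check\lambda\check w\ ;\ \hat\lambda\hat w\ ;\ \hat\lambda\check w,\ \check\lambda\hat w\big)$$

extends to a real linear isomorphism from $\mathcal X$ onto $(\mathbb C\times\mathbb R)\times\mathbb C\times\mathbb C^2$. The trace is $\operatorname{Re}(\hat\lambda\overline{\hat w})+\check\lambda\check w$. A shift multiplies the three groups of coordinates by $1$, $-1$ and $-\mathrm i$. Transposition conjugates the first coordinate, fixes the next two, and exchanges the last two.

For (B.5), one has $\hat\lambda=-(1+2t)+\mathrm i(1+t)$, $\hat w=1+\mathrm i(1-t)$, $\check\lambda=2+t$ and $\check w=t$. Hence

$$\hat\lambda\overline{\hat w}=-t(2+t)+2\mathrm i(1+t-t^2),\qquad\hat\lambda\hat w=-(2+2t-t^2)+2\mathrm it^2.$$

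So the traces vanish. The eight matrices with a given $t$ sum to $8t(2+t)(-1,1;0;0,0)$. The factor $t(2+t)$ takes both signs, which gives the positive relation.

The span of the $E_i$ is invariant under the shift. It therefore contains their projections on the three groups, and we examine these in turn. In the first group, a matrix and its transpose span the trace zero plane. In the second, the two values $-2.19+0.02\mathrm i$ and $-1.79+0.02\mathrm i$ span $\mathbb C$ over $\mathbb R$. In the third, the span is a complex subspace that contains $(\hat\lambda\check w,\check\lambda\hat w)$ and the exchanged pair. It equals $\mathbb C^2$, because $|\hat\lambda\check w|<|\check\lambda\hat w|$. The claim is proved.

*Step 2: sixteen tracks.* Fix a starting index and count $k$ from it. For a large parameter $s$, set

$$\lambda_0=1,\quad w_0=s,\quad\lambda_1=1+t,\quad w_1=(1-t)s+\alpha_0,\quad w_2=\tfrac1{10},\quad\lambda_2=2\lambda_1+\frac{\alpha_1-\lambda_1w_2}{w_1}.$$

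Then (B.4) holds for $k=0,1$. Put $\lambda_3=\zeta/s$ and $(\lambda_4,w_4)=(\gamma',\gamma''s)$. The two remaining equations are

$$\lambda_2w_3+w_2\zeta/s-2\lambda_2w_2=\alpha_2,\qquad\gamma''\zeta+\gamma'w_3-2\zeta w_3/s=\alpha_3.$$

At $1/s=0$ and $\gamma=\gamma'=\gamma''=1$, they form a nonsingular linear system in $(w_3,\zeta)$. Its solution satisfies

$$0<w_3=\frac15+\frac{\alpha_2}{2+2t}<2,\qquad\zeta=\alpha_3-w_3>0.$$

The implicit function theorem gives a smooth positive solution nearby.

The choice $(\gamma',\gamma'')=(1,\gamma)$ yields a track. The choice $(\gamma,1)$, followed by the exchange of $\lambda$ and $w$, yields another. We obtain sixteen families of tracks, continuous in $(s,\gamma)$ for $s\ge s_0$ and $\gamma$ near one. Their matrices satisfy

$$X_i(s,1)=sE_i+O(1)\qquad(s\ge s_0).$$

The four shifts of the profile in (B.5) form a basis of $\mathbb R^4$ with constant sum. After increasing $s_0$, condition (M2) thus holds for any collection of tracks that contains these sixteen, provided that $\gamma$ is near one.

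*Step 3: four tracks that determine the step.* Let $\varepsilon=1-\tau$, and use the four shifts of the profile $(1,\varepsilon,\frac1{10},1)$. Count $k$ from the first entry of this profile. At $\varepsilon=0$ and $\gamma=1$, the linear system (B.4) for $w$ has the unique solution

$$w_1=10\alpha_1,\qquad w_0=\tfrac12(w_1-\alpha_0),\qquad w_3=w_0-\alpha_3,\qquad w_2=\tfrac54\big(\alpha_2-\tfrac1{10}w_3\big).$$

It is positive, since $2\le\alpha_k\le3$. For small $\varepsilon>0$ and $\gamma$ near one, we obtain four tracks whose matrices are bounded uniformly in $\varepsilon$. Each has one multiplier ratio per period equal to $-\tau$, and these occur at four different steps. Their other ratios stay above a constant larger than $-1$.

*Step 4: the curved constraint.* For a large parameter $\beta$, let $q=(4,\beta^2,\beta,q_3)$ be periodic. Define $y_0,\dots,y_4$ by

$$y_1=1,\qquad y_{k+1}=(2-q_{k+1}/q_k)\,y_k.\tag{B.6}$$

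The condition $y_4=\sqrt\gamma\,y_0$ reads

$$\Big(2-\frac4{q_3}\Big)\Big(2-\frac{q_3}\beta\Big)\Big(2-\frac1\beta\Big)=\frac{\sqrt\gamma}{2-\beta^2/4}.$$

By the implicit function theorem, it has a solution $q_3$ that is continuous in $(1/\beta,\gamma)$ and tends to $2$ as $\beta\to\infty$. We extend $y$ by scaling.

In this limit, $(y_0,\dots,y_4)\to(0,1,2,4,0)$, so that $(y_k\Delta y_k)_k\to(0,1,4,-16)$. Also $\Delta q/\beta^2\to(1,-1,0,0)$. The matrix $Y(\gamma)=\Delta q\;\pi\big((y_k\Delta y_k)_k\big)^\top\in\mathcal X$ therefore satisfies

$$\beta^{-2}\operatorname{tr}Y(1)\to-1+\tfrac{11}9(3-2)=\tfrac29>0.$$

We also need a track with $\lambda_k=q_k-1$. In (B.4), take $(\beta^2w_0,w_1,w_2,w_3)$ as unknowns, and divide the equations $k=1$ and $k=2$ by $\beta^2$ and $\beta$ respectively. As $\beta\to\infty$, the system tends to

$$3w_1+\beta^2w_0=3,\qquad w_2=2w_1,\qquad w_3=2w_2,\qquad w_3=2.$$

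Its unique solution $(\frac32,\frac12,1,2)$ is positive. We fix $\beta$ so large that this track exists for $\gamma$ near one, that $\operatorname{tr}Y(1)>0$, and that $\Delta q_k\ne0$ for all $k$. This track receives the index $1$.

*Step 5: cancellation.* For $s\in[s_0,\infty)^{16}$ and $\vartheta\in\mathbb R$, let $\Phi_\gamma(s,\vartheta)$ be $\vartheta Y(\gamma)$ plus the sum of the matrices of the 21 tracks. Then

$$\|\Phi_1(s,\vartheta)-\mathcal L(s,\vartheta)\|\le K,\qquad\text{where}\quad\mathcal L(s,\vartheta):=\sum_{i=1}^{16}s_iE_i+\vartheta Y(1),$$

with $K$ independent of $s$, of $\vartheta$ and of small $\varepsilon$.

By Steps 1 and 4, the linear map $\mathcal L$ is onto $\mathcal X$. Let $\mathcal L^+$ be a linear right inverse, and let $\mathcal B$ be the closed ball of radius $K+1$ in $\mathcal X$. Choose $\bar s>0$ with $\sum_i\bar s_iE_i=0$, so large that all the parameters $s_i$ are at least $s_0$ on the compact set

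$$\mathcal K=(\bar s,0)+\mathcal L^+\mathcal B.$$

This set does not depend on $\tau$. Hence there is $\tau_0<1$ such that (M1) holds throughout $\mathcal K$ when $\gamma=1$ and $\tau\in(\tau_0,1)$.

Fix such a $\tau$. Take $\gamma<1$ so close to one that (M1) and (M2) hold on $\mathcal K$, and that the norm and the absolute trace of $\Phi_\gamma-\Phi_1$ are at most one there. The continuous map

$$Z\mapsto Z-\Phi_\gamma\big((\bar s,0)+\mathcal L^+Z\big)$$

sends $\mathcal B$ into itself. Brouwer's theorem gives $(s,\vartheta)\in\mathcal K$ with $\Phi_\gamma(s,\vartheta)=0$. By (B.3), $|\vartheta\operatorname{tr}Y(1)-189|\le1$, so $\vartheta>0$. Replace $y_k$ by $\sqrt\vartheta\,y_k$, which preserves (B.6).

*Step 6: the model.* Set $l=1$, $B_1=1$, $B_i=0$ for $i\ge2$, and $H_k=q_k=1+\lambda_{k,1}$. Then (B.6) is (M3), and $\Delta y_k=-y_k\Delta q_k/q_k\ne0$.

Put $u_k=\Delta w_k+(y_kB_i\Delta y_k)_i\in\mathbb R^{21}$. Row $j$ of $\Phi_\gamma$ is the image under $\pi$ of the vector $(\Delta\lambda_j^\top u_k)_{k=0}^3$. Since this row vanishes, $\Delta\lambda_j^\top u_k/\alpha_k$ does not depend on $k$. Thus (M4) holds with $b=-u_0/\alpha_0$.

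The profiles span $\mathbb R^4$, so $\dim\mathcal N=3$ and $\xi\in\mathbb R^{18}$. Problem (4.2) has the announced form, and Proposition 4.2 gives both runs. $\square$
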